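# Testing Edges Beyond Truncations: NP-Hardness and a Counterexample to the Henson–Lal–Pusey Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of a causal diagram is testable if deleting it changes the set of distributions that the diagram can generate over its observed variables. Truncations expose some testable edges, and inequality constraints expose others. We study the problem of recognizing all of them, in diagrams whose observed variables have finite ranges and whose hidden variables may have any range and any number of children. We prove that it is NP-hard to decide whether a given directed edge is testable, and NP-hard to decide whether a diagram restricts the observed distribution at all. Observational equivalence is therefore coNP-hard, even for two diagrams that differ in one edge. We also disprove the conjecture of Henson, Lal and Pusey that four graph transformations account for every diagram whose only constraints are conditional independences. Both results rest on a new sufficient condition for a diagram to generate every distribution. The condition can hold even though no variable can be drawn first and communicated to all the others.

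## 1 Introduction

Data can establish the presence of an edge in a causal diagram only if the diagram without that edge rules out some distribution which the full diagram allows. When every variable is observed, each missing edge implies a conditional independence, so this is always the case. With hidden variables, deciding which edges have observable consequences is a basic problem of causal discovery [Verma and Pearl, 1990].

[Shpitser *et al.*, 2009] solved this problem for a large class of tests, namely independences that appear after the distribution is truncated by dividing out conditional probabilities. Their criterion for a directed edge can be checked in polynomial time. They left open which edges might be detected by other methods. Truncation constraints were later organized into the nested Markov model [Richardson *et al.*, 2023], which captures all equality constraints for discrete variables [Evans, 2018]. Any remaining power to test edges thus comes from inequality constraints, such as those of [Pearl, 1995], [Evans, 2012], [Sachs *et al.*, 2026].

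Edges are usually shown to be untestable by transformation rules, which simulate one diagram inside another [Henson *et al.*, 2014], [Evans, 2016], [Ansanelli *et al.*, 2025]. Henson, Lal and Pusey (HLP) gave four such rules. They conjectured that these rules find every diagram whose only constraints are conditional independences. [Evans, 2023] proved that every such diagram is equivalent to one without hidden variables, as the conjecture predicts. [Khanna *et al.*, 2024] verified the conjecture for all but three of the diagrams with at most four observed variables.

We show that the conjecture is false, and that no efficient criterion can replace it unless P = NP. Throughout, observed variables have finite ranges, and hidden variables may have many children.

Our main tool is a sufficient condition for a diagram to generate every distribution (Theorem 1). It yields an explicit counterexample to the HLP conjecture (Theorem 2), with about 3.6 million observed variables. We have not tried to minimize this number. The condition involves the independence number of a graph, and we use this to prove that edge testability is NP-hard (Theorem 3). The hardness persists for binary variables and strictly positive distributions. To our knowledge, no hardness result was previously known for this problem or for exact observational equivalence of such diagrams.

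## 2 An Example of an Untestable Edge

Let $G_m$ be the following diagram. Its observed variables form two lists,

$$X, A_0, A_1,\dots,A_m \qquad\text{and}\qquad Y, B_0, B_1,\dots,B_m .$$

Each variable is a parent of all later variables in its own list, and no edge joins the two lists. There are $m+3$ hidden root variables:

- $W_X$ is a parent of every observed variable except $X$.
- $W_Y$ is a parent of every observed variable except $Y$.
- For $0\le i\le m$, $U_i$ is a parent of every observed variable except $A_i$ and $B_i$.

Let $G_m^+$ be $G_m$ with the edge $X\to B_0$ added. This diagram generates every distribution $P$. Store the value of $X$ in $U_0$. The only observed variables that do not see $U_0$ are $A_0$ and $B_0$, and both are children of $X$, so every variable learns $X$. Then let $W_X$ supply, for each value $x$, a draw of the other variables from $P(\cdot\mid x)$.

In $G_m$ this argument fails. The pair $A_i,B_i$ has no common observed parent, so no observed variable can be announced to all the others through $U_i$, nor can one be announced through $W_X$ or $W_Y$. For $m=0$ the failure is real: Lemma 5 gives a distribution that $G_0$ cannot generate, so $X\to B_0$ is testable in $G_0^+$. For large $m$, however, we will show that $G_m$ generates every distribution, so that the same edge is untestable.

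### 2.1 Mixing Without a Common Cause

The following informal argument indicates why. Suppose we must choose at random between two given joint outcomes. In each list, only the first variable at which the outcomes differ needs to know the choice. Earlier variables are unaffected by it, and later ones can read it from their parents. So we can make the choice by comparing a threshold with a sum of the $U_i$ that omits at most two indices.

Now suppose that $(X,Y)$ takes the values $01$, $00$ and $10$. Let $W_X$ propose outcomes with $X=0$, and let $Y$ choose between them using a suitable sum. Let $W_Y$ propose outcomes with $Y=0$, and let $X$ choose between them using another sum. Neither $X$ nor $Y$ knows which indices the other omits, yet they must never both equal 1.

They can avoid this because their sums differ by at most 2, while each sum has a spread of order $\sqrt m$. If $00$ has appreciable probability, the two thresholds are far apart and the choices never conflict. The insensitivity of a threshold vote to a few voters is familiar from collective coin flipping [Ben-Or and Linial, 1985]. Our task is to turn it into an exact construction for arbitrary distributions on arbitrarily large finite ranges.

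## 3 Preliminaries

A *diagram* is a directed acyclic graph whose nodes are observed or hidden. In a *model* of the diagram, each node is a function of its parents and of an independent noise term. Observed variables have finite ranges, and the ranges of hidden variables are unrestricted. An *outcome* is a joint value of the observed variables. We write $\mathcal M(G)$ for the set of distributions on outcomes generated by models of $G$, over all finite ranges.

We keep hidden variables explicit. Replacing them by bidirected edges preserves equality constraints, but in general it loses information about inequalities [Evans, 2016].

**Definition 1 (testability)** *Diagrams $G$ and $G'$ are observationally equivalent if $\mathcal M(G)=\mathcal M(G')$. An edge $e$ is testable in $G$ if $\mathcal M(G\setminus\{e\})\neq\mathcal M(G)$. A diagram is saturated if it generates every distribution on every choice of finite ranges.*

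**Definition 2 (two-rooted diagram)** *A diagram is two-rooted if it has the following form.*

1. *Its observed variables are $X$, $Y$ and a nonempty set $\mathbf Z$. Neither $X$ nor $Y$ has an observed parent, and every member of $\mathbf Z$ is a child of $X$ or of $Y$.*
2. *Its hidden variables are roots $W_X,W_Y,U_0,\dots,U_m$. The only observed non-child of $W_X$ is $X$, and the only observed non-child of $W_Y$ is $Y$.*
3. *The sets $\mathbf H_i$ of observed non-children of $U_i$, for $0\le i\le m$, are pairwise disjoint subsets of $\mathbf Z$.*

*Its width $\alpha$ is the largest size of a subset of $\mathbf Z$ in which no two variables are adjacent.*

Here "adjacent" always means joined by a directed edge. The diagram $G_m$ is two-rooted, with $\mathbf H_i=\{A_i,B_i\}$ and $\alpha=2$.

We use one known fact [Rosset *et al.*, 2018]. Suppose the hidden variables are roots and every observed variable has a hidden parent. Then noise terms can be absorbed into hidden variables. By Carathéodory's theorem, each hidden variable can then be given at most as many values as there are outcomes, without changing the observed distribution. In particular, for fixed observed ranges the set of generated distributions is closed.

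A variable $Z\in\mathbf Z$ is *critical* for two outcomes if they agree on all observed parents of $Z$ but differ at $Z$.

**Lemma 1** *In a two-rooted diagram of width $\alpha$, any two outcomes have at most $\alpha$ critical variables. If the outcomes differ at both $X$ and $Y$, they have none.*

*Proof:* The outcomes differ at every critical variable, so no child of a critical variable is critical. Critical variables are therefore pairwise non-adjacent. The second claim holds because each member of $\mathbf Z$ is a child of $X$ or $Y$. □

## 4 Saturation of Two-Rooted Diagrams

In this section we show that a two-rooted diagram is saturated when $m$ is large compared with $\alpha^2$. We first write the target distribution as a mixture of a bounded number of simple components, each generated from $U_0,W_X,W_Y$. We then use $U_1,\dots,U_m$ to select a component.

The set of outcomes with a given value of $X$ is called a *row*. The set with a given value of $Y$ is a *column*, and the intersection of a row and a column is a *cell*. We take $U_0,W_X,W_Y$ to be independent and finite-valued, with each value having positive probability. Each of them may be a tuple of as many independent components as we need.

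**Definition 3 (sampler)** *A sampler is a random outcome $\omega=\omega(U_0,W_X,W_Y)$ with the following properties.*

*(a) Its $X$-coordinate is a function of $(U_0,W_Y)$, and its $Y$-coordinate is a function of $(U_0,W_X)$.*

*(b) Given $(W_X,W_Y)$, either one of these two coordinates determines $\omega$.*

*A row sampler is a function of $W_X$ alone whose $X$-coordinate is constant. A column sampler is a function of $W_Y$ alone whose $Y$-coordinate is constant.*

Row and column samplers satisfy (a) and (b). Every distribution within one row is the law of a row sampler, and likewise for columns. A *piece* is a sampler together with a positive weight. We identify it with the measure given by its weight times its law.

**Lemma 2** *Every finite nonnegative measure $Q$ on outcomes is a sum of at most two pieces.*

*Proof:* Let $q(x,y)$ be the $(X,Y)$-margin of $Q$. In the spirit of matrix scaling [Sinkhorn, 1964], maximize

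$$\sum_{q(x,y)>0} q(x,y)\log(a_x+b_y)-\sum_x a_x-\sum_y b_y$$

over nonnegative vectors $a,b$, where $\log 0=-\infty$. The objective is upper semicontinuous and tends to $-\infty$ at infinity, so a maximizer exists. At a maximizer, $a_x+b_y>0$ whenever $q(x,y)>0$. Put $M(x,y)=q(x,y)/(a_x+b_y)$ for these pairs, and $M(x,y)=0$ for the others.

The first-order conditions give $\sum_y M(x,y)\le 1$, with equality if $a_x>0$. They also give $\sum_x M(x,y)\le1$, with equality if $b_y>0$.

A nonnegative matrix whose row and column sums are at most 1 is a convex combination of incidence matrices of partial matchings [Mirsky, 1959]. So there is a random matching $\mu$ between values of $X$ and values of $Y$ with $\Pr((x,y)\in\mu)=M(x,y)$. With probability one it matches every $x$ with $a_x>0$ and every $y$ with $b_y>0$.

If $a\ne0$, define a sampler as follows. Draw $x$ from $U_0$, with probability proportional to $a_x$. Draw $\mu$ from $W_X$, and let $y$ be the partner of $x$. Draw the remaining coordinates from $Q(\cdot\mid x,y)$, using further components of $W_X$. Property (a) is immediate, and (b) holds because $\mu$ is a matching. With weight $\sum_x a_x$, this piece has margin $a_xM(x,y)$.

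If $b\neq0$, the symmetric construction uses $U_0$ for $y$ and $W_Y$ for everything else. It gives a piece with margin $b_yM(x,y)$. The margins add up to $q$, and both pieces have the conditional laws $Q(\cdot\mid x,y)$. □

Two samplers are *separated* if they have no possible $X$-value in common and no possible $Y$-value in common. They are *linked* if one of the following holds:

1. They are separated.
2. They are row samplers in the same row.
3. They are column samplers in the same column.
4. One is a row sampler, the other is a column sampler, and both lie in the same cell.

**Definition 4 (schedule)** *A schedule for a distribution $P$ is a list of pieces $(\omega_1,p_1),\dots,(\omega_r,p_r)$ that sum to $P$, in which consecutive samplers are linked. We call position $j$ thick if $p_j\ge 1/204$, and require the following. If $1<j<r$ and $j$ is not thick, then $j-1$ and $j+1$ are thick, $\omega_{j-1}$ and $\omega_{j+1}$ are the same random outcome, and $\omega_j$ is separated from it.*

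We build schedules from blocks. Given a piece called the *host* and $k\ge 0$ pieces called *guests*, their *block* is formed by dividing the host's weight equally among $k+1$ copies of its sampler and placing one guest between each two consecutive copies. The function **Schedule** in Fig. 1 does this in three cases.

---

function **Schedule**$(P)$
INPUT: $P$, a distribution on outcomes.
OUTPUT: A schedule for $P$. Pieces of weight zero are omitted.

1. If some cell $(x^*,y^*)$ has probability at least $1/51$, write the restriction of $P$ to this cell as a row piece $R$ with three quarters of its weight and a column piece $C$ with one quarter. Return, in order:
   - the rest of row $x^*$, as a row piece;
   - the block with host $R$, whose guests are the pieces of $P$ restricted to $\{X\ne x^*,Y\ne y^*\}$;
   - the piece $C$;
   - the rest of column $y^*$, as a column piece.

2. Otherwise, if some row $x^*$ has probability at least $1/17$, partition the values of $Y$ into $J_1,J_2$ with $P(\{x^*\}\times J_t)\ge1/51$ for $t=1,2$. Return two blocks. Host $t$ is the row piece on $\{x^*\}\times J_t$, and its guests are the pieces of $P$ restricted to $\{X\ne x^*,Y\notin J_t\}$. If instead some column has probability at least $1/17$, proceed symmetrically.

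3. Otherwise, partition the values of $X$ into $I_1,I_2,I_3$ and those of $Y$ into $J_1,J_2,J_3$, with $P(I_t\times J_t)\ge 1/17$ for each $t$. Write $P$ on each of the nine rectangles as a sum of pieces. Return three blocks. Host $t$ is the heavier piece on $I_t\times J_t$. With indices taken modulo 3, its guests are the pieces on $I_{t+1}\times J_{t+2}$ and $I_{t+2}\times J_{t+1}$, and the lighter piece on $I_{t+1}\times J_{t+1}$.

**Figure 1:** Construction of a schedule. General restrictions of $P$ are split into at most two pieces by Lemma 2.

---

**Lemma 3** *Every distribution on outcomes has a schedule.*

*Proof:* We check that the partitions in Fig. 1 exist and that the output is a schedule. In each case the pieces sum to $P$, and each guest is separated from its host.

In case 1, $R$ has at most two guests. So $C$ and every copy of $R$ have weight at least $1/204$. The links between the four listed parts are of types 2, 4 and 3, in that order. The first and last parts are at the ends of the list, where no lower bound on the weight is required.

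In case 2, every cell has probability less than $1/51$. Add values of $Y$ to $J_1$ until $P(\{x^*\}\times J_1)\ge1/51$. This probability is then less than $2/51$, which leaves more than $1/51$ for $J_2$. Each host has at most two guests, so its copies have weight at least $1/153$. The link between the blocks is of type 2, or of type 3 in the symmetric case.

In case 3, every row and column has probability less than $1/17$. Choose $I_1$ and $I_2$ greedily, each with probability in $[5/17,6/17)$. The remaining set $I_3$ has probability greater than $5/17$.

Next, add values of $Y$ one at a time to a set $J$. As soon as $P(I_t\times J)\ge1/17$ for some $t$ that has not yet been served, put $J_t=J$ and start a new set. When a set is closed, $P(I_s\times J)<2/17$ for every $s$ that was still unserved. So two sets can be formed in this way, and the remaining values give the last index more than $1/17$.

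Each host has weight at least $1/34$ and at most five guests, so its copies have weight at least $1/204$. Different hosts are separated. □

**Theorem 1** *A two-rooted diagram of width $\alpha$ is saturated if $m\ge 2\cdot10^5(\alpha+1)^2$.*

*Proof:* Fix $P$ and a schedule $(\omega_j,p_j)_{j\le r}$ for it. Let $U_1,\dots,U_m$ be uniform on $[0,1]$, independent of each other and of $U_0,W_X,W_Y$. For $D\subseteq\{1,\dots,m\}$ with $|D|=\alpha$, put

$$S_D=\sum_{i\in\{1,\dots,m\}\setminus D}U_i .$$

All these sums have the same continuous distribution function $F$, that of a sum of $n=m-\alpha$ uniform variables. Any two of them differ by at most $\alpha$. For $1\le j<r$, define $\theta_j$ by $F(\theta_j)=p_1+\dots+p_j$.

*Thick positions have distant thresholds.* Write each uniform variable as $(\beta+U')/2$, where $\beta$ is a fair bit and $U'$ is an independent uniform variable. Condition on all the $U'$. The event that $S_D$ lies in a half-open interval of integer length $\ell$ then confines a Binomial$(n,1/2)$ variable to $2\ell$ values. Each value has probability at most $1/\sqrt n$, so the event has probability at most $2\ell/\sqrt n$. Since $n>408^2(\alpha+1)^2$, an interval of length $\alpha+1$ has probability less than $1/204$. Hence

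$$\theta_j-\theta_{j-1}\ge\alpha+1\qquad\text{whenever } 1<j<r \text{ and } j \text{ is thick.}\tag{1}$$

*Selecting a position.* For $j<r$, define a set $D_j$ of size $\alpha$ as follows.

- If $\omega_j$ and $\omega_{j+1}$ are separated, let $D_j=\{1,\dots,\alpha\}$.
- Otherwise, let $D_j$ be the lexicographically first such set that contains every $i\ge1$ for which $\mathbf H_i$ has a variable critical for the realized outcomes $\omega_j,\omega_{j+1}$. It exists by Lemma 1, since the $\mathbf H_i$ are disjoint.

No $D_j$ depends on $U_0$. For a link of type 2, $D_j$ depends only on $W_X$, and for a link of type 3 only on $W_Y$.

Let $E_j$ be the event $S_{D_j}>\theta_j$. Fix the values of $U_0,W_X,W_Y$, and regard $E_j$ as a subset of $[0,1]^m$. Suppose that $1<j<r$ is thick, and that $u,u'\in[0,1]^m$ differ in at most one coordinate. Then $S_{D_{j-1}}(u)\ge S_{D_j}(u')-\alpha-1$, so (1) gives

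$$u'\in E_j\ \Longrightarrow\ u\in E_{j-1}.\tag{2}$$

Taking $u=u'$ shows that $E_j\subseteq E_{j-1}$. If $1<j<r$ is not thick, then $D_{j-1}=D_j$, and the same inclusion holds because $\theta_j>\theta_{j-1}$. The events are therefore nested. Put

$$\tau=1+\#\{j: E_j\text{ occurs}\}.$$

Then $\tau>j$ exactly when $E_j$ occurs. So $\Pr(\tau=j\mid U_0,W_X,W_Y)=p_j$, and $\omega_\tau$ has law $P$.

It remains to show that each coordinate of $\omega_\tau$ is a function of the hidden parents of that variable and of the coordinates of $\omega_\tau$ at its observed parents. These functions then define a model, and induction along a topological order shows that the model outputs $\omega_\tau$.

*The variables $X$ and $Y$.* Code the values of $X$ as integers, and let $x_j$ be the $X$-coordinate of $\omega_j$. The $X$-coordinate of $\omega_\tau$ is

$$x_1+\sum_{j<r}\mathbf 1_{E_j}\,(x_{j+1}-x_j).$$

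By (a), no $x_j$ depends on $W_X$. For links of types 2 and 4 the difference $x_{j+1}-x_j$ is zero. For links of types 1 and 3 the event $E_j$ does not depend on $W_X$. So this coordinate is a function of the parents of $X$. The argument for $Y$ is symmetric.

*A variable in $\mathbf H_0$.* Its parents include all hidden variables except $U_0$, and these determine $\tau$. Its parents also include $X$ or $Y$. By (b), they determine $\omega_\tau$.

*A variable $Z\in\mathbf H_i$ with $i\ge1$.* Its parents include all hidden variables except $U_i$. Fix their values, and consider two values of $U_i$, which select positions $j\le k$. It suffices to show that $Z$ is not critical for $\omega_j,\omega_k$. This is trivial if $j=k$.

If $k\ge j+2$, then by (2) no position strictly between $j$ and $k$ is thick. By the definition of a schedule, $k=j+2$ and $\omega_j=\omega_k$.

If $k=j+1$ and the samplers are separated, Lemma 1 shows that no variable is critical.

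If $k=j+1$ and they are not separated, then changing $U_i$ alone changed whether $E_j$ occurs. So $i\notin D_j$, and by the choice of $D_j$ no member of $\mathbf H_i$ is critical.

*Any other variable* is a child of all hidden variables, and these determine $\omega_\tau$. □

## 5 Incompleteness of the HLP Transformations

[Henson *et al.*, 2014] consider the following transformations of a diagram. The nodes $S$ and $T$ may be observed or hidden, and the result must be acyclic.

1. Delete an edge.
2. Delete an isolated hidden node.
3. Add $S\to T$, if there is a directed path from $S$ to $T$ whose intermediate nodes are all hidden.
4. Add $S\to T$, if $Pa(S)\subseteq Pa(T)$ and $Pa(S)$ contains a hidden node.

None of them enlarges $\mathcal M(G)$. Suppose that some sequence of them turns $G$ into a diagram without hidden nodes that has the same observed conditional independences. Then $\mathcal M(G)$ consists of all distributions satisfying those independences. The HLP conjecture is the converse statement.

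Say that a model *broadcasts* an observed variable $V$ if the following hold almost surely: every other observed variable is constant, $V$ is not, and $V$ is a function of the parents of $T$ for each observed $T\ne V$.

**Lemma 4** *If $G'$ is obtained from $G$ by HLP transformations and some model of $G'$ broadcasts $V$, then so does some model of $G$.*

*Proof:* It is enough to treat one transformation. We convert the model of $G'$ to a model of $G$ with the same observed values, in which every observed node can compute the old values of its $G'$-parents from its $G$-parents.

For transformations 1 and 2, ignore the additional edge or node. For transformation 3, append the value of $S$ to each hidden node on the path. For transformation 4, append the noise term of $S$ to a hidden parent of $S$. The node $T$ then sees all the inputs of $S$ and can compute it. □

**Theorem 2** *For $m\ge1.8\cdot10^6$, the diagram $G_m$ is saturated, but no sequence of HLP transformations turns it into a diagram without hidden nodes that has the same observed conditional independences. Hence the HLP conjecture is false.*

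*Proof:* Saturation follows from Theorem 1 with $\alpha=2$. Thus $G_m$ implies no conditional independence. A diagram without hidden nodes that implies none is complete, and a complete diagram has a model that broadcasts its first variable. By Lemma 4, it suffices to show that no model of $G_m$ broadcasts any variable.

Suppose that a model broadcasts $V$. The observed parents of $V$ are constant, so $V$ is a function of its noise term and the hidden variables. We show that each of these independent inputs can be dropped.

One of $X,Y$ differs from $V$ and has only hidden parents. So $V$ is a function of the hidden variables alone, and the noise term can be dropped.

Now let $L$ be a hidden variable. There is an observed $T$ that is a child of neither $L$ nor $V$. For $L=W_X$ take $T=X$, and for $L=W_Y$ take $T=Y$. For $L=U_i$, take whichever of $A_i,B_i$ lies in the list not containing $V$. If $T=V$, the mechanism of $V$ does not use $L$. If $T\ne V$, then $V$ is a function of the parents of $T$, which are constants and hidden variables other than $L$. In both cases $L$ can be dropped.

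So $V$ is unchanged, almost surely, by averaging over any one of its independent inputs. Averaging over them in turn shows that $V$ is constant, a contradiction. □

## 6 Hardness of Edge Testing

Theorem 1 applies when every set of pairwise non-adjacent variables in $\mathbf Z$ is small compared with $\sqrt m$. We now give a condition in the opposite direction. Its proof uses only the support of a distribution, as in [Fraser, 2020].

**Lemma 5** *In a two-rooted diagram, let $\mathbf I,\mathbf J\subseteq\mathbf Z$ each meet all of $\mathbf H_0,\dots,\mathbf H_m$. Suppose that neither $\{Y\}\cup\mathbf I$ nor $\{X\}\cup\mathbf J$ contains two adjacent variables. Define three binary outcomes: $\nu_0$ is zero everywhere, $\nu_1$ is one exactly on $\{Y\}\cup\mathbf I$, and $\nu_2$ is one exactly on $\{X\}\cup\mathbf J$. Then the diagram generates no distribution with support $\{\nu_0,\nu_1,\nu_2\}$.*

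*Proof:* Suppose that it does. By Section 3, we may assume that there are no noise terms and that the hidden variables are finite-valued, with every value having positive probability. Each assignment to the hidden variables then produces one of the three outcomes.

Suppose that changing a single hidden variable $L$ turns $\nu_0$ into $\nu_1$. Every member of $\{Y\}\cup\mathbf I$ changes, while its observed parents remain zero. So all these variables are children of $L$. This excludes $W_Y$ and every $U_i$, so $L=W_X$. In the same way, only $W_Y$ can turn $\nu_0$ into $\nu_2$.

In particular, changing one $U_i$ never turns $\nu_0$ into another outcome. Whether the outcome is $\nu_0$ therefore depends only on $(W_X,W_Y)$. It is not constant, so there are two values of this pair, differing in one coordinate, of which exactly one gives $\nu_0$. By symmetry, say that $(w,w')$ gives $\nu_0$ and $(\tilde w,w')$ does not.

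By the previous paragraphs, $(\tilde w,w')$ gives $\nu_1$ for all values of $U_0,\dots,U_m$. The variable $Y$ has no observed parent and is not a child of $W_Y$. Hence $Y=1$ whenever $W_X=\tilde w$.

Take an assignment that produces $\nu_2$, and change $W_X$ to $\tilde w$. This does not affect $X$, so $X=Y=1$. None of the three outcomes has this property. □

Taking $\mathbf I=\{A_0\}$ and $\mathbf J=\{B_0\}$ proves the claim about $G_0$ made in Section 2.

We use the following theorem of [Zuckerman, 2007], which derandomizes a result of [Håstad, 1999]. For every $\varepsilon>0$, it is NP-hard to distinguish $N$-vertex graphs that have an independent set of size at least $N^{1-\varepsilon}$ from those whose independent sets all have size at most $N^{\varepsilon}$.

**Theorem 3** *The following problems are NP-hard for diagrams whose hidden variables may have any number of children.*

1. *Decide whether a given directed edge between two observed variables is testable.*
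2. *Decide whether the diagram fails to generate some distribution.*
3. *Decide whether the diagram imposes a constraint beyond its conditional independences.*

*They remain NP-hard if all observed variables are binary, and if only strictly positive distributions are considered.*

*Proof:* Let $\Gamma$ be an $N$-vertex instance of the above problem with $\varepsilon=1/4$. Write $a(\Gamma)$ for its independence number, and put $m=\lceil N^{3/4}\rceil$. We construct a two-rooted diagram $G$ in polynomial time.

The observed children of $X$ are $A_0$ and a variable $A_{v,i}$ for each vertex $v$ of $\Gamma$ and each $1\le i\le m$. Join distinct variables $A_{v,i}$ and $A_{w,j}$ if $v=w$ or if $vw$ is an edge of $\Gamma$. Orient these edges by any fixed linear order.

The observed children of $Y$ are $B_0$ and variables $B_{v,i}$, joined in the same way. There are no other edges between observed variables. The hidden variables are as in Definition 2, with

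$$\mathbf H_0=\{A_0,B_0\},\qquad \mathbf H_i=\{A_{v,i},B_{v,i}: v\text{ a vertex of }\Gamma\}\quad(1\le i\le m).$$

Pairwise non-adjacent variables $A_{v,i}$ have distinct first indices, and these form an independent set of $\Gamma$. So the width of $G$ is $\alpha=2a(\Gamma)+2$.

Suppose that $a(\Gamma)\le N^{1/4}$. For $N$ above an absolute constant,

$$m\ge 2\cdot10^5\,(2N^{1/4}+3)^2\ge2\cdot10^5(\alpha+1)^2,$$

so $G$ is saturated by Theorem 1. Instances with smaller $N$ can be solved directly.

Suppose instead that $a(\Gamma)\ge N^{3/4}$, and let $\{v_1,\dots,v_m\}$ be independent in $\Gamma$. Lemma 5 applies with

$$\mathbf I=\{A_0,A_{v_1,1},\dots,A_{v_m,m}\},\qquad \mathbf J=\{B_0,B_{v_1,1},\dots,B_{v_m,m}\}.$$

So $G$ fails to generate some binary distribution. The set of generated binary distributions is closed, so $G$ also fails to generate some strictly positive one. This proves the hardness of problem 2.

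Every two observed variables of $G$ share a hidden parent, so $G$ implies no conditional independence. Problems 2 and 3 therefore coincide on these instances.

Finally, let $G^+$ be $G$ with the edge $e: X\to B_0$ added. Both members of $\mathbf H_0$ are now children of $X$. As in Section 2, we can draw $X$ from $U_0$ and the remaining variables from $W_X$, so $G^+$ is saturated. Hence $e$ is testable in $G^+$ exactly when $G$ is not saturated. This proves the hardness of problem 1. □

**Corollary 1** *For the same class of diagrams, observational equivalence is coNP-hard, even for pairs that differ in one directed edge. Unless NP = coNP, no sound and complete system of rules for observational equivalence has derivations of polynomial length that can be checked in polynomial time.*

*Proof:* The diagrams $G$ and $G^+$ above are equivalent exactly when $e$ is not testable. A system of the stated kind would put this coNP-hard problem in NP. □

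In these instances the latent projection has a bidirected edge between every two variables, so there are no Verma constraints. The difficulty lies entirely in the inequality constraints, which truncations do not detect.

## Conclusion

Edges that can be tested by truncation are recognizable in polynomial time. We have shown that recognizing the edges that can be tested by any method is NP-hard, for finite observed ranges and hidden variables with arbitrarily many children. We have also shown that the HLP transformations do not find all diagrams that are free of inequality constraints. The reason for both results is that many hidden causes, each missing a few variables, can together replace a cause common to all of them.

Our constructions need hidden variables with many children. They say nothing about diagrams in which each hidden variable has at most two, which is the class formally adopted in [Shpitser *et al.*, 2009]. We do not know the size of the smallest counterexample to the HLP conjecture. We also have no upper bound to match Theorem 3: when the finite ranges are not fixed in advance, we do not know whether edge testability is decidable.
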